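# The Limits of Public Representations for Private Transfer Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the success of public pretraining in private learning is that the public and private models share a $k$-dimensional subspace. For Gaussian linear regression, Thaker, Setlur, Wu and Smith showed that estimating this subspace publicly replaces the ambient dimension $d$ by $k$ in the cost of privacy. We determine how much of this benefit survives for general strongly convex losses. With $n$ private samples, polynomially many public tasks of $m$ samples each, and $k\gtrsim\log^2 n$, the minimax squared error in high dimension is

$$\min\Big\{1,\ \frac1n+\frac{k}{n^2\varepsilon^2}+\frac{k}{\sqrt m\,n\varepsilon}\Big\}$$

up to logarithmic factors. The last term is new and binds every private algorithm. When the public tasks are small, no number of them removes it. The rate is attained by projecting onto a publicly learned convex body. In contrast, for $m\le k$, a public subspace needs dimension $\exp(\Omega(k^2/m))$ to reach even small constant error.

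## 1 Introduction

Differential privacy [1] protects the people in a training set, at a cost in accuracy that grows with the dimension of the model. Public pretraining can reduce this cost, but sensitive tasks often look unlike any public task. Thaker et al. [2] showed that pretraining can help even then. In their model, all tasks are linear regressions whose parameters lie in one unknown $k$-dimensional subspace. Their algorithm estimates the subspace publicly and regresses privately inside it. As the public sample grows, its error approaches the error achievable when the subspace is known. They also prove a lower bound for algorithms whose output stays in the estimated subspace.

That analysis uses more than a shared subspace. All tasks have the same squared loss, the same Gaussian covariates and the same noise. We ask what a shared subspace of models is worth when the tasks have nothing else in common.

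**Our contributions.** We answer this question for strongly convex Lipschitz losses, a standard setting for private optimization. Here the squared error is about $1/n+d/(n\varepsilon)^2$ from scratch, and about $1/n+k/(n\varepsilon)^2$ when the subspace is known.

First, we show that public tasks still remove all dependence on $d$, even with one sample per task. They confine the private model to a $k$-dimensional subspace plus a convex body of Gaussian width $\tilde O(k/\sqrt m)$. The number of tasks needed does not depend on $d$ either.

Second, we prove a matching lower bound for all private algorithms, including those with full access to the raw public data. The dimension that governs the cost of privacy is $k(1+n\varepsilon/\sqrt m)$. The construction encrypts the shared subspace, using each public task's own minimizer as the key.

Third, we determine the error of the best public subspace of each dimension. Widening a linear probe gives at most a constant-factor gain until its dimension is exponential in $k$. The two-stage approach of [2] is therefore far from optimal in this setting.

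## 2 Related Work

**Transfer and meta-learning.** Tripuraneni et al. [3] analyzed subspace estimation for multi-task regression. Niu et al. [4] and Cai et al. [5] obtained sharper rates, with matching lower bounds for linear and single-index models. Those rates vanish as the number of tasks grows. Closest to our model, Even and Massoulié [6] study convex tasks whose minimizers share a subspace. They recover it under Hessian and noise concentration assumptions, given enough samples per task, and treat one sample per task in the linear case. Aliakbarpour et al. [7] show that metalearning halfspaces needs $k+2$ samples per task. We quantify the ambiguity that remains when recovery fails, and what it costs a private learner.

**Lower bounds with public data.** For identically distributed public and private data, Ullah et al. [8] show that combining the two sources does not improve on the trivial strategies for convex optimization. Setlur et al. [9] prove a similar result for Gaussian mean estimation and regression under a bounded parameter shift. Neither work has shared structure across tasks. In our setting, the two sources can succeed together when neither is useful alone.

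**Techniques.** Our private step combines output perturbation [10] with the projection mechanism [11]. Building a candidate list from public data resembles the compression approach of [12] and list-decodable learning [13]. Lemma A.2 combines progressive mixtures [14] with information projections [15], in the spirit of [16]. The telescoping sum in our width bound comes from multilevel Monte Carlo [17]. The lower bounds use secret sharing [18], losses that maximize over a code [19], and tracing attacks [20, 21].

## 3 Preliminaries

**Notation.** $\mathcal W$ is the Euclidean unit ball of $\mathbb R^d$. The Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g\sim N(0,I_d)$. The letters $c,C,C_0,C_1,C_2$ denote absolute constants, and $\lesssim$ hides such a constant. Throughout, $n,k\ge2$ and $d\ge 2k$.

### 3.1 Differential privacy

An algorithm $M$ is $(\varepsilon,\delta)$-DP if, for every fixed public dataset, all private datasets $S,S'$ differing in one sample, and all events $E$,

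$$\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta .$$

We take $\varepsilon\in(0,1)$.

### 3.2 Problem setting: convex tasks with a shared subspace

We identify a sample with its loss $\ell:\mathcal W\to\mathbb R$, which is Lipschitz and 1-strongly convex. A *task* is a distribution $P$ over losses with $\mathbb E\,\mathrm{Lip}(\ell)^2\le G^2$, where $G=5$. It is *bounded* if $\mathrm{Lip}(\ell)\le G$ always. Write $L_P=\mathbb E\,\ell$, let $w_P$ be its minimizer, and put $e_P(w)=L_P(w)-L_P(w_P)$. Strong convexity gives $\|w-w_P\|^2\le2e_P(w)$.

An instance has an unknown $B\in\mathbb R^{d\times k}$ with orthonormal columns, and two data sources.

- **Public data.** Tasks $P_1,\dots,P_t$ are drawn i.i.d. from an unknown law under which $w_P=B\alpha_P$ and $\mathbb E\,\alpha_P\alpha_P^\top\succeq I_k/(16k)$. The learner sees a *batch* of $m$ i.i.d. samples from each task.
- **Private data.** The learner sees $n$ i.i.d. samples from an arbitrary bounded task whose minimizer $w^*$ lies in $\mathrm{span}(B)$.

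The condition on $\alpha_P$ is the task diversity condition of [2, 3]. Replacing 5 and 16 by larger numbers changes only constants.

## 4 Minimax Rates for Convex Tasks

Let $R^*$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ over $(\varepsilon,\delta)$-DP algorithms. In the model of [2], this error is twice the excess risk. Define

$$k_{\rm eff}=k\Big(1+\frac{n\varepsilon}{\sqrt m}\Big),\qquad \Psi=\min\Big\{1,\ \frac1n+\frac{\min\{d,k_{\rm eff}\}}{n^2\varepsilon^2}\Big\}.$$

Complete proofs are in the appendices.

### 4.1 Private transfer with a public convex body

**Theorem 4.1 (public representation).** Let $\beta\in(0,1/2]$ and $t\ge Ck^4m^4\beta^{-7}\log(km/\beta)$. There is an estimator that maps the public data to a $k$-dimensional subspace $V$ and a compact convex set $K\subset V^\perp$ containing $0$, with the following properties.

1. Always, $\max_{x\in K}\|x\|\lesssim\sqrt{k/m}$ and $\omega(K)\lesssim \frac{k}{\sqrt m}\log^{3/2}(km/\beta)$.
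2. With probability at least $1-\beta$, every point of $\mathrm{span}(B)\cap\mathcal W$ is within distance $\beta$ of $V+K$.

*Proof sketch.* If the vectors $\alpha_P$ were known, learning $B$ would be a convex problem. Guessing them on a few tasks gives a finite list of candidates. We then learn one reference distribution on batches and keep the candidates that could nearly have generated it. Conditioning on a rounded $\alpha_P$ costs $\tilde O(k)$ in relative entropy. Along a Gaussian direction, this can move a minimizer by only $\tilde O(\sqrt{k/m})$. Extrapolating from public minimizers to all of $\mathrm{span}(B)$ costs another factor of $\sqrt k$.

**Algorithm 1.**

1. Compute $(V,K)$ from the public data, with $\beta=1/n$.
2. Compute the empirical minimizer $\tilde w$ of the private losses.
3. Output the Euclidean projection of $\tilde w+\sigma g$ onto $V+K$, where $g\sim N(0,I_d)$ and $\sigma=4G\sqrt{2\log(2/\delta)}/(n\varepsilon)$.

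**Theorem 4.2 (upper bound).** If $\delta\in(0,1)$ and $t\ge Cn^{24}$, then $R^*\lesssim\Psi\cdot\log^{3/2}(n)\log(2/\delta)$.

*Proof sketch.* The privacy noise contributes $\sigma^2k$ inside $V$ and at most $\sigma\,\omega(K)$ outside it.

### 4.2 Lower bound for all estimators

Our lower bounds need the rank to be at least polylogarithmic. For a parameter $x$ given in each statement and a large constant $C_0$, we assume

$$k\ \ge\ C_0\log(x)\cdot\min\{m,\log(2t)\}.\tag{1}$$

When $k\ge C_0m\log x$, this holds for every $t$, and the hard public tasks are bounded.

**Theorem 4.3 (lower bound).** If $\delta\le1/(8n)$ and (1) holds with $x=kn$, then $R^*\gtrsim\Psi$.

*Proof sketch.* We tilt one direction of $B$ by a secret vector of length at most $\gamma$ in $\mathbb R^D$. Each public task stores a random key of $\Theta(k)$ bits in the other coordinates of its minimizer. A sample contains one share of the key and a few encrypted bits of the secret. The loss decrypts these bits correctly at the task's minimizer, so that minimizer lies in $\mathrm{span}(B)$. Yet a batch contains too few shares to reveal anything about the secret. This works whenever $D\ge k$ and $\gamma^2D\lesssim k^2/m$. The learner must then estimate the secret from private data alone, which fails when $\gamma^2\lesssim D/(n\varepsilon)^2$. Balancing gives $D\approx kn\varepsilon/\sqrt m$.

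**Discussion.** Theorems 4.2 and 4.3 match up to logarithmic factors for every $m$, once $t$ is a large polynomial in $n$ and $k\gtrsim\log^2n$. Without privacy, error $O(1/n)$ needs no public data, so the new term is entirely a cost of privacy. With constant-size public tasks, small constant error takes $\tilde\Theta(k/\varepsilon)$ private samples in high dimension. If $B$ is known, it takes $\tilde\Theta(\sqrt k/\varepsilon)$.

### 4.3 Lower bound for subspace estimators

The two-stage algorithms of [2] output a point of a publicly chosen $k$-dimensional subspace. We allow that subspace to be much larger.

**Theorem 4.4 (public subspaces).** Let $k\le p\le d/4$ and suppose (1) holds with $x=k\log p$. For every estimator that maps the public data to a subspace $U$ of dimension at most $p$, some instance has

$$\mathbb E\,\mathrm{dist}(w^*,U)^2\ \gtrsim\ \min\Big\{1,\ \frac{k^2}{m(k+\log p)}\Big\}.$$

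Conversely, for $p\ge2k$ and $t$ as in Theorem 4.1, some estimator attains this bound up to a factor $C\log^3(km/\beta)$ and an additive $C\beta$.

*Proof sketch.* One more convex term sends exponentially many secrets to mutually orthogonal directions.

**Discussion.** This bias does not decrease with $n$. For $m\le k$ and large $d$, a public subspace needs dimension $\exp(\Omega(k^2/m))$ to reach small constant error. Algorithm 1 reaches it with $\tilde O(k/(\sqrt m\,\varepsilon))$ private samples.

### 4.4 Private linear regression

The effect persists when only the pretraining losses are general and the private task is that of [2].

**Corollary 4.5.** Let the private samples instead be $x\sim N(0,I_d)$ and $y=x^\top w^*+N(0,1)$, with $w^*\in\mathrm{span}(B)\cap\mathcal W$. Let $0<\mathrm{err}\le c$, $H=k+k^2/(m\cdot\mathrm{err})$ and $d\ge2H$. Put

$$n_*=\frac{H}{\mathrm{err}}+\frac{H}{\varepsilon\sqrt{\mathrm{err}}}.$$

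Given $\mathrm{poly}(k,m,1/\mathrm{err})$ public tasks, $Cn_*\log^3(km/\mathrm{err})$ private samples suffice for expected squared error $\mathrm{err}$, even with $\delta=0$. If $\delta\le1/(8n)$ and (1) holds with parameter $kn/\mathrm{err}$, then $n\gtrsim n_*$ is necessary.

This is the sample complexity formula of [2], with $H$ in place of $k$.

## 5 Discussion and Limitations

A shared subspace of models is enough to make private learning dimension-free. It is not enough to achieve the known-subspace rate, so that conclusion of [2] depends on the additional structure of Gaussian regression. Our results do not contradict their theorems, whose public tasks form a different class.

The public stage of our algorithm is computationally inefficient, and we have not optimized the number of tasks. Our public tasks are sampled i.i.d., whereas those of [2] are fixed. When $m$ exceeds about $k/\log(kn)$, the lower bounds use public losses that are Lipschitz only in mean square. For smooth losses and small tasks, Remark B.2 gives the lower bounds with $m^2$ in place of $m$. This is tight for constant $m$, and we leave the smooth rate for larger $m$ open.

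## A Technical lemmas

We use the following known facts.

- **Stability [22].** For $n$ losses that are $G$-Lipschitz and 1-strongly convex, replacing one loss moves the empirical minimizer by at most $4G/n$. For i.i.d. losses, its expected excess risk is at most $4G^2/n$.
- **Donsker–Varadhan.** $\mathbb E_pF\le \mathrm{KL}(p\|q)+\log\mathbb E_qe^F$.
- **Sudakov.** A set $K$ has a $\rho$-net of size at most $\exp(C\omega(K)^2/\rho^2)$.
- **Gilbert–Varshamov.** The set $\{\pm1/\sqrt D\}^D$ contains at least $e^{D/8}$ vectors with pairwise inner products at most $1/2$.
- **Mixtures.** If $p=\sum_i\pi_ip_i$, then for every $q$,

$$\sum_i\pi_i\mathrm{KL}(p_i\|q)=\sum_i\pi_i\mathrm{KL}(p_i\|p)+\mathrm{KL}(p\|q)\le \mathrm{Ent}(\pi)+\mathrm{KL}(p\|q),\tag{2}$$

where $\mathrm{Ent}$ is Shannon entropy.

**Lemma A.1 (pooling tasks).** Let $P_1,\dots,P_N$ be finitely supported laws on losses, each with $\mathbb E\,\mathrm{Lip}(\ell)^2\le G'^2$. Let $\hat w$ minimize the average loss over independent batches, one from each $P_j$. For $w\in\mathcal W$ and $\bar e=\frac1N\sum_je_{P_j}(w)$,

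$$\mathbb E\|\hat w-w\|^2\le16\Big(\frac{G'^2}{mN}+\bar e\Big).$$

*Proof.* Write $w_j=w_{P_j}$, and extend each loss convexly to $\mathbb R^d$ with the same Lipschitz constant. By optimality and the sum rule, we can choose subgradients of the losses at $w_j$ whose $P_j$-mean $s$ satisfies $\langle s,x-w_j\rangle\ge0$ on $\mathcal W$. Subtracting $s$ gives mean-zero vectors $g_j(\ell)$, with second moment at most $G'^2$, such that

$$\ell(x)\ge\ell(w_j)+\langle g_j(\ell),x-w_j\rangle+\tfrac12\|x-w_j\|^2\qquad(x\in\mathcal W).$$

Let $\bar g$ be their average over the $mN$ samples. Since $\hat w$ has no larger empirical loss than $w$,

$$0\ge \mathrm{avg}\big[\ell(w_j)-\ell(w)+\langle g_j(\ell),w-w_j\rangle\big]+\langle\bar g,\hat w-w\rangle+\tfrac12\mathrm{avg}\|\hat w-w_j\|^2 .$$

The first term has mean $-\bar e$. The second is at least $-2\|\bar g\|^2-\frac18\|\hat w-w\|^2$. The third is at least $\frac14\|\hat w-w\|^2-\bar e$. Take expectations and use $\mathbb E\|\bar g\|^2\le G'^2/(mN)$. ∎

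**Lemma A.2 (convex hypotheses).** Let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty compact convex sets of distributions on a finite set. There is an estimator $\bar p$, using $T$ i.i.d. samples from $p^*$, such that $p^*\in\mathcal C_i$ implies

$$\mathbb E\min_{p\in\mathcal C_i}\mathrm{KL}(p\|\bar p)\le\frac{2(\log N+1)}T.$$

*Proof.* Suppose first that every distribution in every $\mathcal C_j$ has full support. Start with uniform weights $\pi_1$ on $[N]$. In round $s$, choose $p_j\in\mathcal C_j$ jointly to minimize $\sum_j\pi_s(j)\mathrm{KL}(p_j\|q_s)$, where $q_s=\sum_j\pi_s(j)p_j$. On seeing the sample $Z_s$, set $\pi_{s+1}(j)=\pi_s(j)p_j(Z_s)/q_s(Z_s)$.

By (2), the mixture is the best second argument for any choice of the $p_j$. Hence $p_i$ also minimizes $\mathrm{KL}(\cdot\|q_s)$ over $\mathcal C_i$ with $q_s$ held fixed. First-order optimality in the direction of $p^*$ gives $\mathbb E_{p^*}\log(p_i/q_s)\ge\mathrm{KL}(p_i\|q_s)$. Therefore

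$$\sum_{s\le T}\mathbb E\min_{p\in\mathcal C_i}\mathrm{KL}(p\|q_s)\le\mathbb E\log\frac{\pi_{T+1}(i)}{\pi_1(i)}\le\log N.$$

By joint convexity of KL, the average $\bar p=\frac1T\sum_sq_s$ achieves the bound $(\log N)/T$.

In general, replace each sample by a uniform point with probability $\theta\in(0,1/2]$, where $\mathrm{Ent}(\theta,1-\theta)\le1/T$. This maps each $p$ to $p_\theta=(1-\theta)p+\theta\,\mathrm{Unif}$, which has full support. Apply the first case to the images of the sets $\mathcal C_j$. By (2), $\mathrm{KL}(p\|\bar p)\le2\,\mathrm{KL}(p_\theta\|\bar p)+2/T$. ∎

The last lemma is the tracing argument of [20, 21], adapted to the grid $\Gamma_J=\{-1,-1+2/J,\dots,1\}$. We apply it only to product Bernoulli and Gaussian regression families, where differentiation under the integral is valid.

**Lemma A.3 (tracing).** Let $(p_b)_{b\in[-1,1]^D}$ have score $s_b=\nabla_b\log p_b$ with $\mathbb E\,s_bs_b^\top\preceq\iota I$. Suppose $\delta\le1/(8n)$ and

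$$\iota\le\min\big\{1,\ \max\{1/n,\ D/(n\varepsilon)^2\}\big\}.$$

Let $J=2000nD$. For every $(\varepsilon,\delta)$-DP estimator $\hat b$ using $n$ samples, some $b\in\Gamma_J^D$ has $\mathbb E\|\hat b-b\|^2\ge D/200$.

*Proof.* Clip $\hat b$ to the cube. Draw $b$ from the density $\mu(b)=\prod_j\cos^2(\pi b_j/2)$, which has Fisher information $\pi^2$ per coordinate. Let $R$ be the Bayes risk, let $z_1,\dots,z_n$ be the samples, and put $T_i=\langle\hat b-b,s_b(z_i)\rangle$. Integration by parts in $b$ gives

$$D=\mathbb E\langle\hat b-b,\nabla\log\mu(b)\rangle+\sum_i\mathbb ET_i\le\pi\sqrt{DR}+\sum_i\mathbb ET_i.$$

If $\iota\le1/n$, Cauchy–Schwarz bounds the sum by $\sqrt{n\iota DR}\le\sqrt{DR}$.

Otherwise $\iota\le D/(n\varepsilon)^2$. Define $T_i'$ like $T_i$, but with $z_i$ resampled in the input to $\hat b$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt{\iota R}$. Both $|T_i|$ and $|T_i'|$ are at most $2\sqrt D\|s_b(z_i)\|$. Apply privacy to the positive and negative parts, conditionally on $b$ and the samples. This gives

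$$\mathbb ET_i\le2\varepsilon\sqrt{\iota R}+4\delta D\sqrt\iota .$$

So the sum is at most $2\sqrt{DR}+D/2$. In both cases $R\ge D/(4(\pi+2)^2)\ge D/106$.

Rounding $b$ to the grid moves it by at most $\sqrt D/J$. By the Fisher information bound, this changes the law of the dataset by at most $\sqrt{nD}/(2J)$ in total variation. The squared error is at most $4D$, and rounding changes it by at most $4D/J$. The risk thus drops by at most $6D\sqrt{nD}/J\le0.003D$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

For a large constant $C_1$, set

$$l_*=\lceil\log_2(C_1k/\beta^2)\rceil,\qquad\tau'=\frac1{m2^{l_*}},\qquad\tau=\frac{\beta\tau'}{C_1}.$$

**Step 1: discretization.** Normalize losses so that $\ell(0)=0$. Strong convexity forces $\mathrm{Lip}(\ell)\ge1$. By Arzelà–Ascoli, the losses with $\mathrm{Lip}(\ell)\le2G^2/\tau$ split into finitely many cells of sup-norm diameter at most $\tau$. Refine the cells so that $\mathrm{Lip}$ varies by at most a factor of 2 on each. Replace each public loss by a fixed representative of its cell, and replace all remaining losses by $\frac12\|w\|^2$.

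The rounded losses lie in a finite set $\mathcal F$. Each population loss changes in sup norm by at most

$$\tau+2\,\mathbb E\big[\mathrm{Lip}(\ell)\,\mathbf 1\{\mathrm{Lip}(\ell)>2G^2/\tau\}\big]\le2\tau .$$

Each rounded task lies in the compact set $\mathcal P$ of laws on $\mathcal F$ with $\mathbb E\,\mathrm{Lip}(\ell)^2\le4G^2$.

Also round $\alpha_P$ to a $\tau$-net $\mathcal N$ of the unit ball of $\mathbb R^k$, with $|\mathcal N|\le(3/\tau)^k$. The rounded pairs $(P,\alpha)$ then have a law $Q^*$ on $\mathcal P\times\mathcal N$ satisfying

$$\mathbb E\,e_P(B\alpha)\le(4+2G)\tau=14\tau,\qquad\mathbb E\,\alpha\alpha^\top\succeq I/(32k).$$

**Step 2: a list of candidates.** The function $\Phi(A)=\mathbb E_{Q^*}e_P(A\alpha)$ is convex and nonnegative on $\{A\in\mathbb R^{d\times k}:\|A\|_{\rm op}\le1\}$. Given a task's $\alpha$ and one of its losses, $\nabla\ell(A\alpha)\alpha^\top$ is a stochastic subgradient of $\Phi$ with second moment at most $4G^2$. Run projected stochastic gradient descent from $0$ on the first $t_0=\lceil k/\tau^2\rceil$ tasks. Since $\|B\|_F=\sqrt k$, the averaged iterate $A^*$ satisfies

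$$\mathbb E\,\Phi(A^*)\le\Phi(B)+2G\sqrt{k/t_0}\le24\tau.$$

The learner does not know the vectors $\alpha$, so it runs this procedure for all $|\mathcal N|^{t_0}$ possible sequences. The resulting list $\mathcal L$ contains $A^*$. By Markov's inequality, $\Phi(A^*)\le\tau'$ with probability at least $1-\beta/2$. On that event,

$$\|A^*-B\|_F^2\le32k\,\mathbb E_{Q^*}\|(A^*-B)\alpha\|^2\le128k\big(\Phi(A^*)+\Phi(B)\big)\le\beta^2/4.\tag{3}$$

**Step 3: pruning.** For $A\in\mathcal L$, call a law $Q$ on $\mathcal P\times\mathcal N$ *admissible for $A$* if

$$\mathbb E_Q\,e_P(A\alpha)\le\tau'\quad\text{and}\quad\mathbb E_Q\,\alpha\alpha^\top\succeq I/(32k).$$

These constraints are closed and convex in $Q$. So the batch laws $\mathbb E_QP^{\otimes m}$ of admissible $Q$ form a compact convex set $\mathcal C_A$ of distributions on $\mathcal F^m$.

Apply Lemma A.2 to the nonempty sets $\mathcal C_A$, using $t_1=\lceil4m^2(\log|\mathcal L|+1)/\beta\rceil$ fresh batches, to obtain $\bar p$. (If all are empty, choose $\bar p$ arbitrarily.) The total $t_0+t_1$ is within the stated bound on $t$. Say that $A$ *survives* if some $p\in\mathcal C_A$ has $\mathrm{KL}(p\|\bar p)\le m^{-2}$.

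When $\Phi(A^*)\le\tau'$, the true batch law lies in $\mathcal C_{A^*}$. By Markov's inequality again, with probability at least $1-\beta$, both (3) holds and $A^*$ survives.

**Step 4: the output.** For a sequence of batches, let $\hat w_l$ be the empirical minimizer on the first $2^l$ of them. Let $V$ minimize $\mathbb E_{\bar p}\,\mathrm{dist}(\hat w_0,V)^2$ over $k$-dimensional subspaces, and let $\Pi$ be the projection onto $V^\perp$. Put

$$\Delta_0=\Pi\hat w_0,\qquad\Delta_l=\Pi(\hat w_l-\hat w_{l-1})\quad(1\le l\le l_*).$$

These functions of the batches are the same for all candidates.

For each survivor $A$, fix a witnessing admissible $Q$, with batch law $p$. Put $\Sigma=\mathbb E_Q\,\alpha\alpha^\top$ and $p_\alpha=\mathbb E_Q[P^{\otimes m}\mid\alpha]$. Consider the experiment that draws one $\alpha$ from $Q$ and then draws batches i.i.d. from $p_\alpha$. Unmarked expectations below refer to this experiment. Define

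$$\tilde A=\mathbb E[\hat w_{l_*}\alpha^\top]\,\Sigma^{-1},\qquad K=\mathrm{conv}\big(\{0\}\cup\{\Pi\tilde Aa:\ A\text{ survives},\ \|a\|\le1\}\big).$$

**Step 5: coverage and radius.** Apply Lemma A.1 conditionally on $\alpha$ and the tasks behind the batches. For $l\le l_*$,

$$\mathbb E\|\hat w_l-A\alpha\|^2\le16\Big(\frac{4G^2}{m2^l}+\tau'\Big)\lesssim\frac1{m2^l}.\tag{4}$$

By Pinsker's inequality, $p$ and $\bar p$ are within $1/m$ in total variation. The squared distance from $\hat w_0$ to any subspace lies in $[0,1]$. So the choice of $V$ gives

$$\mathbb E\|\Delta_0\|^2\le\mathbb E\,\mathrm{dist}(\hat w_0,\mathrm{span}A)^2+2/m.$$

Together with (4), this yields

$$\mathbb E\|\Delta_l\|^2\lesssim\frac1{m2^l}\qquad(0\le l\le l_*).\tag{5}$$

Fix $\|a\|\le1$. Let $X$ be the unbiased random rounding of $a^\top\Sigma^{-1}\alpha$ to an adjacent integer, drawn independently of the batches given $\alpha$. Then $|X|\le32k$ and $\mathbb EX^2\le33k$. Moreover,

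$$Aa=\mathbb E[XA\alpha],\qquad\tilde Aa=\mathbb E[X\hat w_{l_*}],\qquad\Pi\tilde Aa=\sum_{l=0}^{l_*}\mathbb E[X\Delta_l].$$

Cauchy–Schwarz and (4) give $\|(\tilde A-A)a\|\le\beta/2$ for $C_1$ large. Combined with (3), this proves property 2. Cauchy–Schwarz and (5) give $\|\Pi\tilde Aa\|\lesssim\sqrt{k/m}$, which is the radius bound.

**Step 6: width.** Let $\kappa_\alpha=\mathrm{KL}(p_\alpha\|\bar p)$. Since $p_\alpha\le p/Q(\alpha)$, we have $\kappa_\alpha\le\log|\mathcal N|+R_\alpha$, where

$$R_\alpha=\log_+\frac1{|\mathcal N|Q(\alpha)}+\mathbb E_{p_\alpha}\log_+\frac p{\bar p}\ \ge0 .$$

The inequality $x\log_+(1/x)\le1/e$ gives $\mathbb ER_\alpha\le2/e+\mathrm{KL}(p\|\bar p)\le2$. Hence

$$\mathbb E[X^2\kappa_\alpha]\le33k\log|\mathcal N|+2(32k)^2\lesssim k^2\log(3/\tau).\tag{6}$$

Let $\lambda=k\sqrt{m\log(3/\tau)}$ and $\theta_{l,j}=2^l\lambda/j$. For $g\in\mathbb R^d$, define

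$$\Lambda(g)=\log\Big(1+\sum_{l=0}^{l_*}\ \sum_{0<|j|\le32k}\mathbb E_{\bar p^{\otimes2^l}}\exp\big(\theta_{l,j}\langle g,\Delta_l\rangle-\tfrac12\theta_{l,j}^2\|\Delta_l\|^2\big)\Big).$$

This is nonnegative and does not depend on $A$ or $a$. For standard Gaussian $g$, each exponential has mean 1. Jensen's inequality gives

$$\mathbb E_g\Lambda(g)\le\log\big(1+64k(l_*+1)\big)\lesssim\log(3/\tau).$$

Condition on $\alpha$ and on $X\ne0$. Apply Donsker–Varadhan to $p_\alpha^{\otimes2^l}$ and $\bar p^{\otimes2^l}$, with the exponent indexed by $(l,X)$. Multiplying by $X^2/(2^l\lambda)$ gives

$$X\langle g,\mathbb E[\Delta_l\mid\alpha]\rangle\le\frac{X^2(\kappa_\alpha+\Lambda(g))}\lambda+2^{l-1}\lambda\,\mathbb E[\|\Delta_l\|^2\mid\alpha].$$

This also holds when $X=0$. Average over $(\alpha,X)$, use (5) and (6), and sum over $l$:

$$\langle g,\Pi\tilde Aa\rangle\lesssim(l_*+1)\Big(\frac{k^2\log(3/\tau)+k\Lambda(g)}\lambda+\frac\lambda m\Big).$$

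The right side is the same for all survivors and all $a$. Taking the supremum and then the expectation over $g$ gives $\omega(K)\lesssim(l_*+1)\,k\sqrt{\log(3/\tau)/m}$, as claimed. ∎

### B.2 Proof of Theorem 4.2

By stability, $\tilde w$ has sensitivity at most $4G/n$. So $\tilde w+\sigma g$ is an instance of the Gaussian mechanism and is $(\varepsilon,\delta)$-DP. The projection is post-processing. Stability also gives $\mathbb E\|\tilde w-w^*\|^2\lesssim1/n$.

Outputting $0$ has error at most 1, and omitting the projection gives error $O(1/n+\sigma^2d)$. It remains to prove the bound with $k_{\rm eff}$. We may assume $k\le n^2$, since otherwise $\Psi=1$. We may also assume $m\le n^2$ by discarding samples, which changes $k_{\rm eff}$ by at most a factor of 2. Then Theorem 4.1 applies with $\beta=1/n$.

Let $w_0$ be the point of $V+K$ closest to $w^*$. Since $0\in V+K$, we have $\mathbb E\|w_0-w^*\|^2\le\beta^2+\beta$.

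Let $u=\mathrm{Proj}_{V+K}(w_0+\sigma g)-w_0$. The optimality condition for projection gives $\|u\|^2\le\sigma\langle g,u\rangle$. The $V$-component of $u$ equals that of $\sigma g$, and its $V^\perp$-component lies in a fixed translate of $K$. Hence $\mathbb E_g\|u\|^2\le\sigma^2k+\sigma\,\omega(K)$.

Projection is nonexpansive, so the output is within $\|\tilde w-w^*\|+\|u\|+2\|w_0-w^*\|$ of $w^*$. Its expected squared error is therefore

$$O\Big(\frac1n+\sigma^2k+\frac{\sigma k\log^{3/2}n}{\sqrt m}\Big).\qquad∎$$

### B.3 Public tasks that hide the subspace

Write $w=(u,s,v)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^{d-k}$, padding shorter vectors with zeros.

**Lemma B.1.** Let $k\le D\le d-k$, $J\ge1$ and $0<\gamma\le1$ satisfy

$$\gamma^2D\le\frac{k^2}{64m},\qquad k\ge C_2\log(DJ)\min\{m,\log(2t)\}.$$

For each $b\in\Gamma_J^D$ there is a valid law of public tasks whose shared subspace is spanned by the first $k-1$ coordinates and $(0,1,\gamma b/\sqrt D)$. There is an event $\mathcal E$, of probability at least $1/2$, conditional on which the law of the public data does not depend on $b$. If $k\ge C_2m\log(DJ)$, then $\Pr(\mathcal E)=1$ and the tasks are bounded.

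*Proof.* **Parameters.** Let $r_0=\lceil\log_2(2DJ)\rceil$.

- *Case A: $k-1\ge24mr_0$.* Set $r=\lfloor(k-1)/(24m)\rfloor$, $h=2m$ and $q=1$.
- *Case B: otherwise.* Set $r=r_0$, $h=\lfloor(k-1)/(12r)\rfloor$ and $q=h/(4m)<1$.

For $C_2$ large, $k\ge C_2m\log(DJ)$ implies Case A. So in Case B the hypothesis gives $k\ge C_2\log(DJ)\log(2t)$, and hence $h\ge12\log(2t)$. In both cases,

$$12hr\le k-1,\qquad h\le4mq,\qquad qr\ge\frac k{192m}.\tag{7}$$

Put $\lambda=1/(8\sqrt m)$, $s_0=1/(4\sqrt k)$ and $\eta=\gamma s_0$. Since $D\ge k$, we have $\eta\le\lambda/4$.

**Encoding.** Write $b=\frac1J\sum_{j\le J}b^{(j)}$ with $b^{(j)}\in\{\pm1\}^D$. Split $[D]$ into $N=\lceil D/r\rceil\le2D/r$ blocks of size at most $r$. Let $\mathbb F$ be the field with $2^r$ elements, identified as a set with $\{\pm1\}^r$. Since $2h+NJ\le2DJ\le2^r$, we can fix distinct points of $\mathbb F$, namely $x_a$ for $a\in[2h]$ and $x_{i,j}$ for $(i,j)\in[N]\times[J]$.

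By Gilbert–Varshamov, there is a map $\phi$ from $\mathbb F$ to unit vectors in $\mathbb R^{6r}$ with pairwise inner products at most $1/2$. A *key* is a polynomial $f$ over $\mathbb F$ of degree less than $h$. Encode it as the unit vector

$$\psi(f)=\frac1{\sqrt{2h}}\big(\phi(f(x_1)),\dots,\phi(f(x_{2h}))\big)\in\mathbb R^{k-1}.$$

Distinct keys agree at fewer than $h$ points, so $\langle\psi(f),\psi(f')\rangle\le3/4$ for $f\ne f'$.

**Tasks.** A task is given by three independent uniform choices: a key $f$, an offset $o\in\{\pm e_1/4,\dots,\pm e_{k-1}/4\}$, and a sign $\zeta\in\{\pm1\}$. Each sample is independently *active* ($\chi=1$) with probability $q$, and has $\chi=0$ otherwise. An active sample draws uniform indices $a\in[2h]$ and $(i,j)\in[N]\times[J]$. It records the share $f(x_a)$ and the ciphertext

$$y=b^{(j)}_{\text{block }i}\odot f(x_{i,j}),$$

where $\odot$ is the coordinatewise product, truncated to the length of the block. From these, define:

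- $\hat\psi=\sqrt{2h}\,\phi(f(x_a))$, placed in block $a$ of the $u$-coordinates;
- for every key $f'$, $\xi_{f'}=\frac{\zeta\eta N}{\sqrt D}\,y\odot f'(x_{i,j})$, placed in block $i$ of the $v$-coordinates.

Averaging over the indices, $\mathbb E\hat\psi=\psi(f)$ and $\mathbb E\xi_f=v^\circ$, where $v^\circ=\zeta\eta b/\sqrt D$. The loss of the sample is

$$\ell(w)=\tfrac12\|w-(o,\zeta s_0,0)\|^2+\frac\chi q\Big(\max_{f'}\big[\lambda\langle u-o,\psi(f')\rangle-\langle v,\xi_{f'}\rangle\big]-2\lambda\langle u-o,\hat\psi\rangle\Big).\tag{8}$$

It is 1-strongly convex. By (7),

$$\lambda(1+2\sqrt{2h})\le4\lambda\sqrt h\le\sqrt q,\qquad\|\xi_{f'}\|^2\le\frac{4\eta^2D}r=\frac{\gamma^2D}{4kr}\le q.$$

So $\mathrm{Lip}(\ell)\le2+2\chi/\sqrt q$. This has root mean square at most 4, and is at most 4 in Case A.

**Minimizers.** Consider $w^\circ=(o+\lambda\psi(f),\zeta s_0,v^\circ)$, which lies in $\mathcal W$. For every $f'$,

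$$|\langle v^\circ,\xi_{f'}\rangle|\le\eta^2Nr/D\le2\eta^2\le\lambda^2/8.$$

At $w^\circ$, the first term inside the maximum equals $\lambda^2$ for $f'=f$ and is at most $3\lambda^2/4$ otherwise. So the true key attains the maximum in every active sample. Therefore

$$(\lambda\psi(f),0,v^\circ)+\frac\chi q\big(\lambda\psi(f)-2\lambda\hat\psi,\ 0,\ -\xi_f\big)$$

is a subgradient of $\ell$ at $w^\circ$. Its mean is zero, so $w^\circ$ is the task's minimizer.

This point lies in the stated subspace. In the natural orthonormal basis, its coordinates are $\alpha=(o+\lambda\psi(f),\zeta s')$ for a fixed $s'\ge s_0$. The variables $o$ and $\zeta$ are centered, and $o,\zeta,f$ are independent. Hence $\mathbb E\,\alpha\alpha^\top\succeq I/(16k)$.

**Secrecy.** Let $\mathcal E$ be the event that every batch has at most $h/2$ active samples. In Case A it always holds. In Case B, a Chernoff bound gives $\Pr(\mathcal E)\ge1-te^{-h/12}\ge1/2$.

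Condition on all offsets, signs, activity bits and indices, within $\mathcal E$. Each batch then depends on its key only through the values at $h$ or fewer distinct points. These values are independent and uniform on $\{\pm1\}^r$. The secret enters only by multiplying each value by a sign pattern determined by $b$ and the evaluation point. This does not change their joint law. ∎

**Remark B.2 (smooth losses).** In Case A, the losses can be made 3-smooth if $\gamma^2D\le ck^2/m^2$. Write the maximum in (8) as $\max_{f'}\langle z,a_{f'}\rangle$, with $z=(u-o,v)$ and $a_{f'}=(\lambda\psi(f'),-\xi_{f'})$. Replace it by the maximum of $\langle z,a\rangle-\|a\|^2/4$ over $a\in\mathrm{conv}\{a_{f'}\}$. This is convex and 2-smooth, and obeys the same Lipschitz bound. At $w^\circ$, for $f'\ne f$ and $c$ small,

$$\langle z-a_f/2,\ a_f-a_{f'}\rangle\ge\lambda^2/8-4\eta^2-\gamma^2D/(4kr)\ge0 .$$

So its gradient there is still $a_f$, and the proof is unchanged. In Case A, the lower bounds of Theorem 4.3 and Corollary 4.5 thus hold for smooth losses, with $m^2$ in place of $m$ in the rates.

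### B.4 Proof of Theorem 4.3

For $\gamma\le1/2$ and $b\in[-1,1]^D$, let $x\in\{\pm1\}^D$ have independent coordinates and mean $\gamma b$. This family satisfies the Fisher information bound of Lemma A.3 with $\iota=2\gamma^2$. Our private losses have the form $\frac12\|w-z\|^2$ with $\|z\|\le1$, so $w^*=\mathbb Ez$.

*Known subspace.* Let $B$ span the first $k$ coordinates, and let each public task consist of the single loss $\frac12\|w-e_i/2\|^2$ for a uniform $i\in[k]$. Take $D=k$, $z=x/(2\sqrt k)$ and

$$\gamma^2=\tfrac14\min\big\{1,\max\{1/n,\ k/(n\varepsilon)^2\}\big\}.$$

Lemma A.3 gives $R^*\ge\gamma^2/800$. This supplies the $1/n$ term, and it proves the theorem when $n\varepsilon<\sqrt m$.

*Hidden subspace.* Suppose $n\varepsilon\ge\sqrt m$, and take

$$D=\min\{d-k,\lceil kn\varepsilon/\sqrt m\rceil\},\qquad\gamma^2=\tfrac1{256}\min\{1,D/(n\varepsilon)^2\},\qquad J=2000nD.$$

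Then $k\le D\le2kn\varepsilon/\sqrt m$. It follows that $\gamma^2D\le k^2/(64m)$ and $\log(DJ)\lesssim\log(kn)$, so Lemma B.1 applies. Use its public tasks and set $z=\frac12(0,1,x/\sqrt D)$. Then $w^*=\frac12(0,1,\gamma b/\sqrt D)$ lies in the shared subspace.

Conditional on $\mathcal E$, the public data are independent of the private samples and have a law that does not depend on $b$. They can therefore be treated as internal randomness of an $(\varepsilon,\delta)$-DP algorithm. Rescaling the $v$-coordinates of its output gives an estimator of $b$. By Lemma A.3,

$$R^*\ge\frac12\cdot\frac{\gamma^2}{4D}\cdot\frac D{200}=\frac{\gamma^2}{1600}.$$

Since $D\ge\frac12\min\{d,k_{\rm eff}\}$, the theorem follows. ∎

### B.5 Proof of Theorem 4.4

Take $J=1$, $D=\max\{k,\lceil8\log(2p)\rceil\}$ and $\gamma^2=\min\{1,k^2/(64mD)\}$. The hypotheses of Lemma B.1 hold. Condition (1) forces $k$ to be large, so $D\le p$ and $k+D+2p\le d$. By Gilbert–Varshamov, choose $b_1,\dots,b_{2p}\in\{\pm1\}^D$ whose normalizations $\bar b_i=b_i/\sqrt D$ have pairwise inner products at most $1/2$.

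Use the construction of Lemma B.1 with secret $b_i$. View the leading coordinates of $v$ as $\mathbb R^D\times\mathbb R^{2p}$, and add to every loss the convex term

$$\frac\eta3\max_{j\le2p}\ \zeta\langle v,(\bar b_j,-e_j)\rangle .$$

This term is 1-Lipschitz and does not depend on $i$. So the Lipschitz condition holds with $G=5$, and secrecy is preserved.

Replace $v^\circ$ by $\frac{\zeta\eta}3(2\bar b_i,e_i)$. The bound $|\langle v^\circ,\xi_{f'}\rangle|\le2\eta^2$ still holds, so the true key still attains the maximum in (8). The new maximum is attained at $j=i$, because $2\langle\bar b_i,\bar b_j\rangle-\mathbf 1\{j=i\}\le1$, with equality at $j=i$. The mean subgradient in $v$ is

$$v^\circ-\zeta\eta(\bar b_i,0)+\tfrac{\zeta\eta}3(\bar b_i,-e_i)=0.$$

Thus the shared subspace is spanned by the first $k-1$ coordinates and

$$w_i=\tfrac12\big(0,\ 1,\ \tfrac{2\gamma}3\bar b_i,\ \tfrac\gamma3e_i\big),$$

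and diversity holds as before. Let the private loss be $\frac12\|w-w_i\|^2$.

For any subspace $U$ of dimension at most $p$, let $U'$ be its projection onto the $\mathbb R^{2p}$ block. Then

$$\frac1{2p}\sum_i\mathrm{dist}(w_i,U)^2\ge\frac{\gamma^2}{36}\cdot\frac1{2p}\sum_i\mathrm{dist}(e_i,U')^2=\frac{\gamma^2}{36}\cdot\frac{2p-\dim U'}{2p}\ge\frac{\gamma^2}{72}.$$

Conditional on $\mathcal E$, the law of $U$ does not depend on $i$. So some $i$ has expected squared distance at least $\gamma^2/144$.

For the converse, Sudakov's inequality gives a net of $K$ with at most $p/2$ points at scale $C\omega(K)/\sqrt{\log p}$. Let $U$ be the span of $V$ and this net. Every point of $V+K$ is within squared distance $C\min\{k/m,\ \omega(K)^2/\log p\}$ of $U$. Theorem 4.1 and the trivial bound $\mathrm{dist}(w^*,U)\le1$ finish the proof. ∎

### B.6 Proof of Corollary 4.5

*Lower bound.* Let $\gamma^2=3200\,\mathrm{err}$ and $D=\lfloor k^2/(64m\gamma^2)\rfloor$. If $D\ge k$, use Lemma B.1 with $J=2000nD$ and $w^*=\frac12(0,1,\gamma b/\sqrt D)$. Otherwise, reset $D=k$ and use a known subspace with $w^*=\gamma b/(2\sqrt k)$.

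In both cases $D\gtrsim H$, and one regression sample has Fisher information $\frac{\gamma^2}{4D}I$ about $b$. If Lemma A.3 applied, the argument of Appendix B.4 would give error at least $\gamma^2/1600>\mathrm{err}$. So error $\mathrm{err}$ requires $\gamma^2/(4D)>\max\{1/n,D/(n\varepsilon)^2\}$, which gives $n\gtrsim n_*$.

*Upper bound.* We use private hypothesis selection [23]. Suppose one of $N$ given distributions is within total variation $\rho$ of the truth. Then an $(\varepsilon,0)$-DP algorithm finds one within $4\rho$, with probability $1-\beta$, from $O(\log(N/\beta)(\rho^{-2}+(\rho\varepsilon)^{-1}))$ samples.

Take $\beta=c\cdot\mathrm{err}$ in Theorem 4.1 and $\rho=c\sqrt{\mathrm{err}}$. Form all sums of a point of a $\rho$-net of $K$ and a point of a $\rho$-net of the radius-2 ball of $V$, and project these sums onto $\mathcal W$. By Sudakov's inequality, the number $N$ of resulting points satisfies $\log N\lesssim H\log^3(km/\mathrm{err})$. With probability $1-\beta$, one of them is within $3\rho$ of $w^*$.

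The total variation distance between the regression laws of $w$ and $w'$ is $\frac2\pi\arctan(\|w-w'\|/2)$, which is $\Theta(\|w-w'\|)$ on $\mathcal W$. Selection therefore gives expected squared error $O(\rho^2+\beta)\le\mathrm{err}$ with the stated number of samples. ∎
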